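# Randomized Parallel Minimum Cuts in Linear Work and Almost Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $\varepsilon>0$, we give an algorithm that finds an exact minimum cut in $O(m)$ work and $O(\log^{1+\varepsilon}n)$ depth with probability at least $2/3$. The input is a connected undirected graph with $n$ vertices, $m$ edges and polynomially bounded integer weights. The machine allows concurrent writes, and it can operate on $\Theta(\log n)$-bit words and draw random words in constant time.

Repetition gives high probability with $O(m\log n)$ work at the same depth. The best published parallel algorithms take $O(m\log^2 n)$ work, or $O(m\log n)$ work on non-sparse graphs, and have depth $O(\log^3 n)$.

The result rests on two subroutines with linear work and almost logarithmic depth. One samples a spanning tree from an approximate packing. The other finds the lightest interval in a given vertex order.

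With exclusive memory access and single random bits, we obtain $O(m\log^2 n)$ work and $O(\log^{2+\varepsilon}n)$ depth with high probability.

## 1 Introduction

A minimum cut can now be computed sequentially in linear time [GHM26, Sun26]. In parallel, linear work and logarithmic depth suffice to decide whether the minimum cut is zero, which is the connectivity problem. For the general problem, the published algorithms with near-linear work lose at least a factor $\log n$ in work and a factor $\log^2 n$ in depth against connectivity. We remove the first loss, for constant success probability, and reduce the second to $\log^\varepsilon n$.

Our starting point is Karger's framework [Kar00]: find a spanning tree that crosses a minimum cut at most twice, then search the cuts with this property. Each half presents an obstacle. The tree comes from a packing built by $\Theta(\log^2 n)$ consecutive spanning tree computations. The search runs through a data structure of logarithmic height, and every edge of the graph pays for every level.

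We overcome the first obstacle by growing a single random tree in stages. A stage computes a coarse packing of forests and contracts one of them. The danger is that an edge is a candidate in many stages, so that its probability of entering the tree accumulates. A pruning procedure ties the probability that a stage selects an edge to the probability that the same stage turns the edge into a loop. An edge becomes a loop only once, so the probabilities stay bounded.

For the second obstacle, we turn the tree into a vertex order in which the minimum cut is likely to be an interval. We search this order with a hierarchy of constant height, and we never sort a long list of edges completely.

### 1.1 Preliminaries

#### 1.1.1 Graphs

The input $G=(V,E)$ has $n$ vertices, $m\le n^{O(1)}$ edges and positive integer weights $w_e\le n^{O(1)}$. We assume that $G$ is connected, since otherwise a connectivity computation finds a cut of value zero. The minimum cut value is $\lambda$. We write $L=\log_2 m=\Theta(\log n)$ and assume that $n$ is large enough.

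For a vertex partition $P$, the set $\partial P$ consists of the edges between different parts. Contraction keeps parallel edges. An edge whose endpoints have been identified is a *loop* and no longer counts as an edge of the contracted graph.

#### 1.1.2 Model of Computation

We use the Work-Depth model with nested parallel loops. A thread can start any number of threads in one step. Reads may be concurrent, and among concurrent writes to a cell an arbitrary one succeeds (CRCW). The *work* is the total number of operations and the *depth* is the number of steps.

Words have $\Theta(\log n)$ bits. Arithmetic, including multiplication and division, and bitwise operations take constant time. Section 6 treats a weaker machine.

#### 1.1.3 Randomization

A thread can draw a random word in constant time. We treat biased coins and uniform random numbers as exact. Rounding them to $O(\log n)$ bits changes the probability of any event by at most $n^{-c}$, for a constant $c$ of our choice. *With high probability* means with probability at least $1-n^{-c}$ for any desired constant $c$. Hidden constants may depend on $c$ and on all parameters that are declared fixed.

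### 1.2 Related Work

#### 1.2.1 Sequential Minimum Cut

Karger's $O(m\log^3 n)$ bound [Kar00] was improved to $O(m\log^2 n)$ by Gawrychowski, Mozes and Weimann [GMW20]. Mukhopadhyay and Nanongkai [MN20] obtained improvements for denser graphs from the Monge structure of cut values. Henzinger, Li, Rao and Wang [HLRW24] gave a deterministic near-linear algorithm.

Gholami, Hajiaghayi and Mittal [GHM26] reached deterministic linear time. Sun [Sun26] gives linear-time algorithms for this and several related problems. Both construct a constant number of circular vertex orders that display all near-minimum cuts as intervals, and then scan these orders. Both also use forests of bounded load and recurse on contracted graphs. Our algorithm shares these features. Their algorithms are sequential, and they allow real weights, which ours does not.

#### 1.2.2 Parallel Minimum Cut

Karger and Stein [KS96] and Karger [Kar00] achieve polylogarithmic depth with at least quadratic work. Geissmann and Gianinazzi [GG18] were the first to combine such depth with near-linear work. They asked for a work-optimal algorithm and identified the tree packing as the bottleneck for their depth.

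Anderson and Blelloch [AB21] lowered the work to $O(m\log^2 n)$. López-Martínez, Mukhopadhyay and Nanongkai [LMN21] lowered it to $O(m\log n+n^{1+\varepsilon})$. All three algorithms have depth $O(\log^3 n)$.

### 1.3 Our Contributions

Our main result, Theorem 18, is a minimum cut algorithm with $O(m)$ work, $O(\log^{1+\varepsilon}n)$ depth and success probability $2/3$, in the setting of Section 1.1. Table 1 compares it with earlier bounds.

| | Work | Depth | Success |
|---|---|---|---|
| Karger [Kar00] | $O(n^2\log n)$ | $O(\log^3 n)$ | high probability |
| Geissmann, Gianinazzi [GG18] | $O(m\log^4 n)$ | $O(\log^3 n)$ | high probability |
| Anderson, Blelloch [AB21] | $O(m\log^2 n)$ | $O(\log^3 n)$ | high probability |
| López-Martínez et al. [LMN21] | $O(m\log n+n^{1+\varepsilon})$ | $O(\log^3 n)$ | high probability |
| *This paper* | $O(m)$ | $O(\log^{1+\varepsilon}n)$ | $2/3$ |
| *This paper* | $O(m\log n)$ | $O(\log^{1+\varepsilon}n)$ | high probability |
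| *This paper*, EREW with random bits | $O(m\log^2 n)$ | $O(\log^{2+\varepsilon}n)$ | high probability |

**Table 1.** Parallel minimum cut algorithms, for fixed $\varepsilon>0$. Our bounds assume polynomially bounded integer weights. The first two of them use concurrent writes and random words.

The work is optimal. The depth is within a factor $\log^{\varepsilon}n\cdot\log\log n$ of the $\Omega(\log n/\log\log n)$ bound of Beame and Håstad [BH89] for parity on a CRCW PRAM with polynomially many processors. That bound carries over to connectivity.

The two subroutines may be useful elsewhere. Theorem 11 samples a spanning tree that, outside an event of small constant probability, contains each edge $e$ with probability at most $(2+\gamma)w_e/\lambda$, for any fixed $\gamma>0$. Theorem 17 finds the lightest interval of a vertex order. Both take $O(m)$ expected work and $O(\log^{1+\varepsilon}n)$ expected depth.

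## 2 Background

### 2.1 Parallel Primitives

We use the following results on inputs of size $k$.

- Prefix sums, list ranking, and preorder numbers and subtree sums in a tree take $O(k)$ work and $O(\log k)$ depth. Selection takes $O(k)$ work and $O(\log k\log\log k)$ depth [JáJ92].
- Comparison sorting takes $O(k\log k)$ work and $O(\log k)$ depth [Col88].
- Sorting integers of magnitude $O(k)$, not necessarily stably [RR89], and computing minimum spanning forests, hence connected components [CKT96], take $O(k)$ work and $O(\log k)$ depth in expectation. Only the main thread calls these two routines, so their expected depths add up.
- One thread can maintain $L^{O(1)}$ words under insertions, deletions, and predecessor and successor queries in constant time per operation. It can also find the highest set bit of a word in constant time [FW93, PT14].

### 2.2 Networks and Deficiency

A *network* $H$ is a multigraph with capacities $c_e\in(0,1]$. We write $c(H)$ for its total capacity and $\nu(H)$ for its number of vertices minus one. For an edge set $F$, let $\kappa(F)$ be the number of components of $(V(H),F)$ minus one. The *deficiency* of $H$ is

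$$\Delta(H)=\max_P\big(|P|-1-c(\partial P)\big)\ \ge 0 .$$

If $H$ is a weighted graph and $p>0$ is a *rate*, then $H_p$ is the network with capacities $\min(1,pw_e)$.

**Observation 1.**

(a) *Identifying vertices does not increase $\Delta$. Deleting edges of total capacity $U$ increases it by at most $U$.*

(b) *Every edge set $F$ satisfies $\kappa(F)\le\Delta(H)+c(E(H)\setminus F)$. In particular, $\nu(H)\le\Delta(H)+c(H)$.*

(c) *If every cut of a weighted graph $H$ has weight at least $2/p$, then $\Delta(H_p)=0$.*

*Proof.* Part (a) is immediate. For (b), let $P$ consist of the components of $F$. For (c), merging two parts joined by an edge of capacity 1 does not decrease $|P|-1-c(\partial P)$. So we may assume that $c_e=pw_e$ on $\partial P$. If $|P|\ge2$, summing the cuts around the parts gives $c(\partial P)\ge|P|$. ∎

### 2.3 Sampling and Random Mating

A *$\rho$-sample* of a network is the multiset of outcomes of independent trials. Each trial returns one edge or nothing, and the expected multiplicity of each edge $e$ is $\rho c_e$. We call the elements of a sample *copies*.

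The next lemma is a version of the sampling lemma of Karger, Klein and Tarjan [KKT95].

**Lemma 2.** *Let $F$ be a fixed edge set and $R$ a $\rho$-sample. The expected capacity of the edges between different components of $F\cup R$ is at most $\kappa(F)/\rho$.*

*Proof.* Let $X_1,X_2,\dots$ be the trials, and let $X_i'$ be an independent repetition of $X_i$. The expected capacity, times $\rho$, equals $\sum_i\Pr[X_i'\text{ joins two components of }F\cup R]$. Replacing $R$ by $\{X_1,\dots,X_{i-1}\}$ can only increase the $i$-th term. After that, $X_i'$ may be replaced by $X_i$. The sum is then the expected number of trials that merge two components, which is at most $\kappa(F)$. ∎

**Lemma 3** (Karger [Kar99])**.** *For every fixed $\delta>0$ there is a constant $C$ such that the following holds for networks with at most $n$ vertices. If every cut has capacity at least $CL/\rho$, then with high probability a $\rho$-sample contains at least $1-\delta$ times the expected number of copies across every cut.*

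Karger's proof combines a Chernoff bound with cut counting. It needs only that the number of copies across a cut is a sum of independent indicators, as it is here.

We also use random mating [MR85]. Suppose the vertices are divided into labelled clusters and an edge set $F$ is given. In one *mating step*, every cluster flips a coin. Each tails cluster that has an $F$-edge to a heads cluster joins one such cluster and *records* the edge. With concurrent writes, this takes constant depth and linear work. A cluster is *unfinished* if an $F$-edge leaves it.

**Lemma 4.** *For $h\ge1$, after $O(h)$ mating steps the expected number of unfinished clusters is at most $2^{-h}\nu(H)$.*

*Proof.* In each step an unfinished cluster disappears with probability at least $1/4$, and finished clusters do not change. Initially there are at most $2\nu(H)$ unfinished clusters. ∎

We call this *mating to precision $h$*. Every finished cluster is a union of components of $F$.

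## 3 Parallel Tree Sampling

We build the tree from procedures that select few edges and leave few components.

An *$(\alpha,r,A)$-reducer* takes a network $H$ and returns a random edge set $F$ such that

$$\Pr[e\in F]\le\alpha c_e\quad\text{for every edge }e,\qquad \mathbb E\,\kappa(F)\le c(H)/r+A\,\Delta(H).$$

Section 3.1 constructs a reducer whose cost is polynomial in $r$. Sections 3.2 and 3.3 turn it into one with $r=m^2$, almost logarithmic depth and a polylogarithmic overhead in work. Section 3.4 shrinks the input until that overhead is affordable, and Section 3.5 completes the tree.

### 3.1 A Basic Reducer

We apply greedy tree packing [PST95, Kar00] to a small sample, with approximate spanning forests. Let $k=\Theta(r^3)$ be a sufficiently large integer.

1. Draw a $k$-sample $R$.
2. Construct forests $F_1,\dots,F_{k^4}\subseteq R$ in turn. Let $\ell_t(x)$ be the number of the first $t$ forests that contain the copy $x$. To construct $F_{t+1}$, start from singleton clusters. For $b=0,\dots,t$, mate to precision $k$ on the copies with $\ell_t(x)\le b$. The recorded copies form $F_{t+1}$.
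3. Delete each copy from all but the first $k^3$ forests that contain it. Return a uniformly random one of the $k^4$ forests.

**Lemma 5.** *For every integer $r\ge2$, this is a $(1,r,3)$-reducer. After drawing $R$, it takes depth $r^{O(1)}$ and work $r^{O(1)}(|V(H)|+|R|)$.*

*Proof.* The cost is clear. Each copy is returned with probability at most $1/k$, so $\Pr[e\in F]\le c_e$. Write $\nu,c,\Delta$ for the parameters of $H$. Give each copy capacity $1/k$, and let $\Delta'$ be the deficiency of the resulting network.

*The sample.* We have $\Delta'\le\Delta+Z$, where $Z=\max_P\big(c(\partial P)-|R\cap\partial P|/k\big)$. Let $X_i$ be the trials and let $\zeta_i$ be independent random signs. The symmetrization inequality [BLM13] gives

$$\mathbb E Z\le\frac2k\,\mathbb E\max_P\sum_i\zeta_i\,[X_i\in\partial P].$$

For fixed $R$, the set $R\setminus\partial P$ is determined by any spanning forest of it. The number $S$ of such sets is therefore at most $\sum_{i\le\nu}\binom{|R|}{i}\le k^\nu(1+1/k)^{|R|}$. The expected maximum of $S$ sums, each of at most $|R|$ distinct random signs, is at most $\sqrt{2|R|\ln S}$ [BLM13]. Moreover,

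$$\sqrt{2|R|\ln S}\le\frac{|R|}{\sqrt k}+\frac{\sqrt k}{2}\Big(\nu\ln k+\frac{|R|}{k}\Big).$$

Since $\mathbb E|R|=kc$, we get $\mathbb EZ\le(3c+\nu\ln k)/\sqrt k$.

*One forest.* Fix $R$ and $F_1,\dots,F_t$. Put $\xi=\Delta'+2^{-k}\nu$ and $R_b=\{x:\ell_t(x)>b\}$. By Lemma 4 and Observation 1(b), the expected number of clusters after stage $b$ is at most $1+|R_b|/k+\xi$. Copies in $R_b$ are recorded only after that stage, and each recorded copy removes a cluster. Hence

$$\mathbb E\,|F_{t+1}\cap R_b|\le|R_b|/k+\xi. \tag{1}$$

This also holds for $b=-1$, by Observation 1(b). The case $b=t$ of the cluster count gives $\mathbb E\,\kappa(F_{t+1})\le\xi$.

*The loads.* Let $\varphi(y)=k^2\ln(1+e^{y/k^2})$. Then $\varphi(y)\ge\max(y,0)$, $0<\varphi'<1$ and $0<\varphi''\le1/k^2$. For $\Phi_t=\sum_x\varphi(\ell_t(x)-t/k)$, Taylor's formula gives

$$\Phi_{t+1}-\Phi_t\le\sum_x\varphi'(\ell_t(x)-t/k)\big([x\in F_{t+1}]-1/k\big)+|R|/k^2 .$$

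As a function of $x$, the coefficient $\varphi'(\ell_t(x)-t/k)$ is a nonnegative combination of the indicators of the sets $R_b$, with total weight at most 1. By (1), the expected increase is at most $\xi+|R|/k^2$.

Since $\Phi_0\le k^2|R|$, the expected number of deletions in Step 3 is at most $\mathbb E\Phi_{k^4}\le k^4\xi+2k^2|R|$. So, given $R$, we have $\mathbb E\kappa(F)\le2\xi+2|R|/k^2$. Averaging over $R$ and using $\nu\le\Delta+c$ yields

$$\mathbb E\kappa(F)\le2\Delta+O\big((c+\Delta)\ln k/\sqrt k\big)\le3\Delta+c/r. \qquad∎$$

### 3.2 Pruning

Applying a reducer $s$ times could select an edge with probability $s\alpha c_e$. To prevent this, we make several trial runs and ban every edge that a run fails to absorb. We then return one of the runs, favouring the later ones.

The procedure **Prune** is given an $(\alpha,r,A)$-reducer with $A\ge1$, a number $\delta\in(0,1]$ and a number of rounds $\tau$. It starts with $E_1=E(H)$. For $t=1,\dots,\tau$ it does the following.

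1. Run the reducer on $(V(H),E_t)$, and then draw a $\delta$-sample of this network. Let $F_t$ be the union of the two results.
2. Compute a partition $P_t$. In the *exact* version, its parts are the components of $F_t$. In the *truncated* version, mate on $F_t$ to precision $h$, starting from singletons, and put all unfinished clusters into one part.
3. Set $E_{t+1}=E_t\setminus\partial P_t$.

Finally it returns $(F,P)=(F_t,P_t)$, where $t$ is chosen with probability $\mu_t$ proportional to $(1+\delta)^t$.

In both versions, $P$ arises from the components of $F$ by merging parts. We call these merges *forced*. The exact version has none. By Lemma 4, the truncated version has at most $2^{-h}\nu(H)$ in expectation.

**Lemma 6.** *Let $\Gamma=(1+A/\delta)^\tau$. Both versions of Prune satisfy*

(a) $\Pr[e\in F]\le(\alpha+\delta)\,c_e\big((1+\delta)\Pr[e\notin\partial P]+(1+\delta)^{1-\tau}\big)$ *for every edge $e$;*

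(b) $\mathbb E\,c(\partial P)\le\Gamma\,\big(c(H)/r+\Delta(H)\big)$.

*Proof.* (a) Let $\pi_t=\Pr[e\in E_t]$. Then $\Pr[e\in F_t]\le(\alpha+\delta)c_e\pi_t$ and $\Pr[e\notin\partial P_t]\ge\pi_{t+1}$. Therefore

$$\sum_t\mu_t\pi_t\le\mu_1+(1+\delta)\sum_{t<\tau}\mu_t\pi_{t+1}\le(1+\delta)^{1-\tau}+(1+\delta)\Pr[e\notin\partial P].$$

(b) Let $y=c(H)/r+\Delta(H)$ and $U_t=\mathbb E\,c(E_1\setminus E_t)$. By Observation 1(a), the reducer's output in round $t$ has expected $\kappa$ at most $A(y+U_t)$. Lemma 2 gives $U_{t+1}\le U_t+(A/\delta)(y+U_t)$. Thus $y+U_{\tau+1}\le\Gamma y$. Every set $\partial P_t$ is contained in $E_1\setminus E_{\tau+1}$. ∎

### 3.3 Composing Reducers

We now repeat truncated Prune $s$ times. After each call we identify the vertices within each part of the returned partition. The output is the union of the $s$ returned edge sets.

**Lemma 7.** *Suppose that $s(1+\delta)^{1-\tau}\le\delta$ and $\Gamma\le\sqrt r$. With precision $h=O(s\log r)$, this procedure is a reducer with parameters*

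$$\big((\alpha+\delta)(1+2\delta),\ \ r^{s/2}/2,\ \ 2\Gamma+2\big).$$

*It makes $s\tau$ consecutive calls to the given reducer and $O(s^2\tau\log r)$ further steps, each of linear work.*

*Proof.* An edge becomes a loop in at most one of the $s$ calls. Summing Lemma 6(a) over the calls therefore gives the first parameter.

Let $H_i$ be the network after $i$ calls, and let $c,\Delta$ refer to $H_0=H$. Lemma 6(b) gives $\mathbb Ec(H_i)\le r^{-1/2}\,\mathbb Ec(H_{i-1})+\Gamma\Delta$. As $\sqrt r\ge\Gamma\ge2$, it follows that $\mathbb Ec(H_s)\le r^{-s/2}c+2\Gamma\Delta$.

The output $F$ has $\kappa(F)$ at most $\nu(H_s)$ plus the total number of forced merges. Choose $h$ with $s2^{-h}\le r^{-s/2}$. Observation 1(b) then gives

$$\mathbb E\kappa(F)\le\Delta+\mathbb Ec(H_s)+r^{-s/2}(c+\Delta)\le2r^{-s/2}c+(2\Gamma+2)\Delta. \qquad∎$$

**Lemma 8.** *For fixed $\varepsilon,\delta>0$ there is a $(1+\delta,m^2,A)$-reducer with $\log A=(\log L)^{O(1)}$. It has depth $O(L^{1+\varepsilon})$ and work $L^{O(1)}(|V(H)|+|E(H)|)$.*

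*Proof.* Fix an integer $q>1/\varepsilon$. We apply Lemma 7 a total of $q+1$ times, with a constant $\delta'$ so small that $\alpha$ stays below $1+\delta$. Samples are drawn by flipping coins for every edge. Arrays are never compacted: empty trials, loops and banned edges are only flagged. Drawing a sample and contracting thus take constant depth.

The first application uses $s_0=\lceil(\log L)^{q+2}\rceil$ and $\tau_0=O(\log s_0)$. It starts from Lemma 5 with $r_0=\lceil(1+3/\delta')^{2\tau_0}\rceil=(\log L)^{O(1)}$. The result is a reducer whose depth $D_1$, parameter $A_1$ and $\log r_1$ are all $(\log L)^{O(1)}$, with $\log r_1\ge s_0-1$.

The other $q$ applications use $s=\lceil L^{1/q}\rceil$ and $\tau=O(\log L)$. Let $r_i,A_i,D_i$ describe the $i$-th reducer, and let $\Gamma_i=(1+A_i/\delta')^\tau$. Induction gives $\log\Gamma_i=O((\log L)^{i+1})$. For $i\le q$ this is $o(\log r_1)$, so the condition $\Gamma_i\le\sqrt{r_i}$ holds. Furthermore,

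$$\log r_{i+1}=\Theta(s^i\log r_1),\qquad D_{i+1}=O\big(s\tau(D_i+s\log r_i)\big)\le s^{i+1}(\log L)^{O(1)} .$$

So $\log r_{q+1}=\omega(L)$ and $D_{q+1}=O(L^{1+\varepsilon})$. Every step works on arrays of size $(\log L)^{O(1)}(|V(H)|+|E(H)|)$, which gives the work bound. ∎

### 3.4 Shrinking the Graph with Linear Work

Fix $\delta\in(0,1/4]$ and a constant $C$. Our goal is a contraction $H$ of $G$ with $\nu(H)\le m/L^C$. We would like to use the rate $2/\lambda$, but $\lambda$ is unknown, so we approach this rate from below.

#### 3.4.1 Choosing the Rates

Compute a maximum spanning tree $T_{\max}$ of $G$. For $1\le z<n$, let $\omega(z)$ be its $z$-th smallest edge weight. Two facts locate the right rate:

$$\frac{z}{m\,\omega(z)}\le\frac2\lambda,\qquad\qquad \Delta(G_p)\le z-1\ \text{ whenever } p\ge1/\omega(z). \tag{2}$$

For the first, delete the $z$ lightest edges of $T_{\max}$. The edges of $G$ between the resulting $z+1$ parts have total weight at least $(z+1)\lambda/2$, and each weighs at most $\omega(z)$. For the second, every partition $P$ is crossed by at least $|P|-1$ edges of $T_{\max}$, and at most $z-1$ of these have capacity below 1.

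Put $z_j=\lceil m/4^j\rceil$ and

$$p_j=\max\Big\{\frac{z_i}{m\,\omega(z_i)}\ :\ 1\le i\le j,\ z_i<n\Big\}\le\frac2\lambda.$$

#### 3.4.2 The Phases

Start with $H=G$ and run phases $j=j_0,\dots,\lceil C\log_2L\rceil$, where $j_0$ is a large constant. Phase $j$ ends as soon as $\nu(H)\le m/2^j$, possibly at once. If it does not end at once, then $z_j<n$, so $p_j$ is defined.

The phase tries the rates $p=p_j(1+\delta)^i$ for $i=0,1,\dots$, up to and including the first one with $p\ge1/\omega(z_j)$. There are $O(j)$ of them, because $p_j\,\omega(z_j)\ge4^{-j}$. If they are exhausted, the algorithm fails. For each rate it performs a *step* with two parts.

1. Draw a $j^{-3}$-sample of $H_p$. Select its edges and contract them.
2. Run exact Prune on $H_p$ with the reducer of Lemma 5 for $r=r_j$ and with $\tau_j$ rounds. Select the returned edges and contract them.

Here $\tau_j=O(\log j)$ is the least integer with $(1+\delta)^{1-\tau_j}\le j^{-3}$. We set $\Gamma_j=(1+3/\delta)^{\tau_j}=j^{O(1)}$ and $r_j=\lceil2^{j_0}j^5\Gamma_j\rceil$.

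Throughout phase $j$ we have $\nu(H)\le2^{j_0}m/2^j$. So, by Lemma 2, after part 1 of any step

$$\mathbb E\,c(H_p)\le j^3\,2^{j_0}m/2^j. \tag{3}$$

**Lemma 9.** *With probability at least $1-\delta$, the phases do not fail and use only rates at most $2(1+\delta)/\lambda$. For every $x>0$, an edge $e$ is selected in a step of rate at most $x$ with probability at most*

$$xw_e\big((1+\delta)^2\Pr[e\text{ becomes a loop during the phases}]+3\delta\big).$$

*Proof.* In phase $j$, consider the first rate with $p\ge\min(2/\lambda,1/\omega(z_j))$. It is at most $2(1+\delta)/\lambda$. By (2) and Observation 1, at this rate $\Delta(H_p)\le m/4^j$. If the step is reached, then Lemma 6(b), Observation 1(b) and (3) show that afterwards

$$\mathbb E\,\nu(H)\le\frac{m}{j^22^j}+\frac{2\Gamma_jm}{4^j}\le\frac{2m}{j^22^j},$$

provided $j_0$ is large. So the phase survives this step with probability at most $2/j^2$. These probabilities sum to at most $\delta$ for large $j_0$.

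For the second claim, condition on the history before a step with $p\le x$. Part 1 selects $e$ with probability at most $j^{-3}xw_e$. By Lemma 6(a), part 2 selects it with probability at most

$$xw_e\big((1+\delta)^2\Pr[e\text{ becomes a loop in this part}]+2j^{-3}\big).$$

The events in this bound are disjoint for different steps. The sum of $j^{-3}$ over all steps is $\sum_{j\ge j_0}O(j^{-2})\le\delta$. ∎

#### 3.4.3 Implementation

The number of edges need not decrease during the phases, so a step cannot scan them all. We use two data structures.

*Drawing samples.* Group the edges into $O(L)$ arrays, where array $a$ holds the weights in $[2^{a-1},2^a)$. An array may contain loops. At rate $p$, put $u_a=\min(1,p2^a)$, so that $c_e\le u_a\le2c_e$.

To draw a $\rho$-sample, first add $\rho u_a$ to a counter kept for array $a$. If the counter reaches 1, remove the loops from the array and reset the counter. If the array now has $n_a$ entries, make $m_a=\lceil\rho u_an_a\rceil$ trials. Each trial picks a uniform entry $e$ and, unless it is a loop, returns it with probability $\rho c_en_a/m_a$. Inside Prune, we also discard the edges that cross one of the earlier partitions $P_t$.

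*Locating endpoints.* We must find the vertex of $H$ that contains a given vertex of $G$ in constant time. We use small blocks, in the spirit of Gabow and Tarjan [GT85].

List $V$ in a preorder of $T_{\max}$ and maintain the maximal runs that lie in one vertex of $H$. If $\beta$ edges of $T_{\max}$ are not loops, there are at most $2\beta+1$ runs. After each contraction in phase $j$, update the runs and cut the list into blocks of length $b=\lceil2^{j/4}\rceil$. A block inside one run stores a single label. Every other block stores a table of $b$ labels. With prefix sums, this takes $O(n/b+b(\beta+1))$ work, plus work linear in the previous number of runs.

**Lemma 10.** *The phases take $O(m)$ expected work and $L(\log L)^{O(1)}$ expected depth.*

*Proof.* There are $(\log L)^{O(1)}$ steps. Each makes $(\log L)^{O(1)}$ calls to routines of expected depth $O(L)$. The values $\omega(z_i)$ are found by repeated selection on sets of geometrically decreasing size. It remains to bound the work of the steps.

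When a sample is drawn, charge every entry of array $a$ the amount $\min(1,\rho u_a)$ towards the next removal of loops. Charge every entry that stays in the array a further $\rho u_a$ for the trials. These charges pay for the sampler, apart from $O(L)$ per sample.

An edge is charged at most 3 in total after it becomes a loop. Before that, it is charged at most $4\rho c_e$ per sample. In part 1 of a step, it is drawn with probability at least $1-e^{-\rho c_e}\ge\rho c_e/2$, and then it becomes a loop. So all the parts 1 together incur $O(m)$ expected charges.

In part 2 we have $\rho\le j^{O(1)}$. By (3) and Lemma 5, the charges and the remaining work of the step are $j^{O(1)}m/2^j$ in expectation.

For the tables, let $i=\lceil j/4\rceil$. If $z_i\ge n$, then $\beta<z_i$. Otherwise, all but $z_i$ edges of $T_{\max}$ have capacity at least $\min(1,p_j\omega(z_i))\ge4^{-i}$. In both cases $\beta\le z_i+4^ic(H_p)$. By (3), after either contraction of a step we have $\mathbb E\beta\le j^{O(1)}m/2^{j/2}$. A rebuild therefore costs $j^{O(1)}m/2^{j/4}$ in expectation.

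Summing over the $O(j)$ steps of each phase and over all $j$ gives $O(m)$. ∎

### 3.5 Completing the Tree

Suppose that the phases leave a graph $H$ with more than one vertex. Write it out explicitly, and let $\lambda'\ge\lambda$ be its minimum cut value. The constants $C_1$ and $C_2$ below are sufficiently large, in this order.

1. Give each edge the key $U_e/w_e$, with $U_e$ uniform in $[0,1]$. Let $\sigma$ be the largest key in a minimum spanning tree for these keys, and put $p_0=\sigma/(C_1L)$.
2. Select and contract a $\delta$-sample of $H_{p_0}$. We count this as a step of rate $p_0$.
3. Draw a $\rho$-sample $K$ of the new $H_{p_0}$, with $\rho=C_2L^2$, by the method of Section 3.4.3. Regard $K$ as a multigraph.
4. Go through the $O(\log L)$ rates $p=p_0(1+\delta)^i\le\rho p_0$, for $i=0,1,\dots$. For each, give every copy in $K$ capacity $p/(\rho p_0)$. Run exact Prune with the reducer of Lemma 8, and select and contract the returned edges. Use $\tau=O(\log L)$ rounds, so that the terms $(1+\delta)^{1-\tau}$ sum to at most $\delta$ over all rates. Stop when one vertex is left, and fail if this never happens.

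Unless the algorithm fails, the edges selected here and in Section 3.4 connect $G$. We return a spanning tree $T$ of these edges, together with the largest rate $p^*$ that was used.

**Theorem 11.** *Fix $\varepsilon,\gamma>0$. In $O(m)$ expected work and $O(\log^{1+\varepsilon}n)$ expected depth, we can either report failure or return a spanning tree $T$ and a number $p^*$, such that*

(a) *with probability at least $1-\gamma$, there is no failure and $p^*\le(2+\gamma)/\lambda$;*

(b) *for every $x>0$ and every edge $e$, $\ \Pr[\text{no failure},\ p^*\le x,\ e\in T]\le(1+\gamma)xw_e$.*

*Proof.* (a) An edge has key at most $x$ with probability $\min(1,xw_e)$. Some edge of a minimum cut of $H$ has key at most $\sigma$, so $\Pr[\sigma<\delta/\lambda']\le\delta$. For $x=C_1L/\lambda'$, the edges with key at most $x$ connect $H$ with high probability. To see this, contract those with $xw_e\ge1$ and apply Lemma 3. So, except with probability $\delta+o(1)$,

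$$\delta/(C_1L)\le p_0\lambda'\le1 .$$

Every cut of $H_{p_0}$ then has capacity at least $p_0\lambda'$, and this remains true after Step 2. By Lemma 3, with high probability every cut of $K$ has at least $(1-\delta)\rho p_0\lambda'$ copies.

The list in Step 4 contains a first rate with $p\ge2/((1-\delta)\lambda')$, and this rate is at most $2(1+\delta)/((1-\delta)\lambda)$. At this rate the deficiency is zero, by Observation 1. By Lemma 6(b) and Observation 1(b), more than one vertex survives it with probability at most $\Gamma\,\mathbb E|K|/m^2$. This is $o(1)$, since $\mathbb E|K|\le\rho m$ and $\log\Gamma=(\log L)^{O(1)}$. Together with Lemma 9, this proves (a) for small $\delta$.

(b) If $p_0\le x$, Step 2 selects $e$ with probability at most $\delta xw_e$. Given $K$, Lemma 6(a) shows that a copy is selected at a rate at most $x$ with probability at most $(1+2\delta)^2x/(\rho p_0)$. The edge $e$ has at most $\rho p_0w_e$ copies in expectation, and none if it became a loop during the phases. Adding the bound of Lemma 9 gives at most $\big((1+2\delta)^2+4\delta\big)xw_e$.

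For the cost, Lemma 2 gives $\mathbb E|K|\le\rho\,\nu(H)/\delta$. Steps 1 to 3 take $O(m+L^2\nu(H))$ expected work, and Step 4 takes $L^{O(1)}\nu(H)$. Both are $O(m)$ if the constant $C$ of Section 3.4 is large enough. The depth follows from Lemma 10 and from Lemma 8 applied with $\varepsilon/2$. ∎

## 4 Parallel Minimum Intervals

We are given an order of the vertices and want the lightest cut that has an interval as one side.

### 4.1 Rows, Columns and Blocks

Replace each vertex by consecutive copies, one for each incident edge. Join consecutive copies of a vertex by edges of weight $1+w(E)$, so that a lightest interval never separates them. Add copies of the last vertex until the number $N=O(m)$ of positions is a power of two. The positions are $0,\dots,N-1$, and each has at most three edges.

Let $f(i,j)$ be the value of the cut $[i,j)$. Passing to complements if necessary, we must minimize $f(i,j)$ over $0\le i<j<N$.

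Let $d(x)>0$ be the weighted degree of position $x$. For a *row* $i$ and any *column* $j\ge0$, define

$$u_x(j)=-d(x)+2\sum_{x<y<j}w(x,y),\qquad M(i,j)=\sum_{x<i}u_x(j).$$

For $i\le j\le N$ we have $f(i,j)=M(i,j)-M(j,j)$.

The *best row* of a range of rows in column $j$ is the leftmost row of the range that minimizes $M(\cdot,j)$. Each $u_x$ is nondecreasing, so $M(i',j)-M(i,j)$ is nondecreasing in $j$ for $i<i'$. Consequently, *the best row of a fixed range can only move left as $j$ grows*. This is the Monge property used in [MN20]. We refer to it as monotonicity.

Fix a small $\eta>0$. Let $B_0$ be the least power of two that is at least $L^{1+2\eta}$. For $k\ge1$, let $B_k=\min(N,2^{\lceil L^{k\eta}\rceil})$. The *blocks* of level $k$ are the aligned ranges of $B_k$ positions. After $O(1/\eta)$ levels there is a single block.

We number the blocks of a level from left to right and write $s_a$ for the first position of block $a$. For $x$ in block $a$, the *threshold* $\beta_k(x)$ is the largest column in which the best row of $a$ is greater than $x$. It is $\infty$ if this holds in all columns, and $-1$ if it holds in none. Finite thresholds are less than $N$, because all columns from $N$ on are equal.

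### 4.2 The Lowest Level

One thread processes each block of level 0. It uses the sequential sweep with stored differences, as in [Sun26, Lemma 3.4].

**Lemma 12.** *For a block of level 0, the thresholds and the minimum of $f(i,j)$ over $i<j$ in the block can be computed in $O(B_0)$ time.*

*Proof.* Call a row a *record* in column $j$ if its entry is strictly smaller than those of all earlier rows of the block. A row that stops being a record never becomes one again. The best row of any prefix of the block is the last record in that prefix.

Keep the records in a constant-time successor structure. Each record except the first stores its *gap*, the amount by which it improves on the previous record. In column 0 all rows are records.

Sort the edges $(x,y)$ with $x<y$ and $x$ in the block by $y$, using the same structure, and process them in this order. From column $y+1$ on, such an edge adds $2w(x,y)$ to all rows after $x$. So we subtract this amount from the gap of the first record after $x$, if there is one. While the current gap is nonpositive, we delete the record and add its gap to that of the next record, if there is one.

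The total time is $O(B_0)$, and we learn the last column in which each row is a record. The threshold $\beta_0(x)$ is the maximum of these columns over the rows after $x$.

Let $s$ be the first row of the block. For $j>s$ in the block, $\min_{s\le i<j}f(i,j)$ equals $f(s,j)$ minus the sum of the gaps of the records before $j$ in column $j$. We maintain both terms during the sweep, at constant cost per position and per change of a gap. ∎

### 4.3 Querying a Block

Suppose that the thresholds of level $k$ are known and $B_k<N$. We associate three functions with each block $a$:

$$\begin{aligned}
h_a(j)&=\sum_{x\in a}u_x(j)=M(s_{a+1},j)-M(s_a,j),\\
g_a(j)&=\sum_{x\in a}u_x(j)\,[j\le\beta_k(x)]=\min_{i\in a}M(i,j)-M(s_a,j),\\
e_a(i)&=\sum_{y\in a}\Big(d(y)-2\sum_{i\le x<y}w(x,y)\Big).
\end{aligned}$$

For $i\le s_a$ we have $e_a(i)=f(i,s_{a+1})-f(i,s_a)$.

Each function, at an argument $j$, equals a constant plus $\sum v\,[y<j]$, where the sum runs over an unsorted list of $O(B_k)$ *items* $(y,v)$ with keys $0\le y<N$. For $g_a$, note that $[y<j][j\le\beta]$ equals $[y<j]-[\beta<j]$ if $y<\beta$, and is zero otherwise. The lists are generated with constant work per position.

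Put $Q=2$ if $k=0$, and $Q=2^{\lfloor(\log_2B_k)/2\rfloor}$ otherwise. Let $U$ be the least power of $Q$ that is at least $N$. A *$Q$-adic range* is a range $[l,l+Q^t)\subseteq[0,U)$ in which $l$ is a multiple of $Q^t$. For $t\ge1$ it has $Q$ children, and its *grid* is $l,\,l+Q^{t-1},\dots,\,l+Q^t$.

A *query* evaluates one function of one block on one grid. In particular, a query can evaluate a function at any single argument in $[0,U]$. The following structure is related to the splitting of integers by sampled tries in [HT02].

**Lemma 13.** *After preprocessing with $O(N)$ expected work and $O(B_0)$ expected depth, a query takes $O(\log B_k)$ depth. Its work is $O(\log L)$ if $k=0$, and $O(B_k/L^4)$ if $k\ge1$.*

*Proof.* For $k=0$, one thread sorts each list and forms its prefix sums. Queries use binary search.

Let $k\ge1$, so that $B_k$ exceeds every fixed power of $L$. From each list choose $L^7$ random keys as *pivots*. With high probability, in every list, every range of keys without a pivot contains $O(B_k/L^6)$ items. We check this below and restart if it fails.

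Mark the $Q$-adic ranges that contain a pivot. The *cells* are the unmarked children of marked ranges and the marked ranges of length one. They partition $[0,U)$, and there are $O(L^8Q)$ of them. Sort the cells, and tabulate their ranks by pivot, length of the marked range and child number. This takes $L^{O(1)}Q=o(B_k)$ work per list.

Store the pivots in a search tree of constant height whose nodes are fusion nodes with $L^{1/6}$ keys [FW93]. All nodes are built in parallel. An item finds its two neighbouring pivots in constant time. The highest bits in which its key differs from theirs determine the smallest marked range that contains it, and hence its cell.

One global integer sort now groups all items by list and cell. We check that every unmarked cell has $O(B_k/L^6)$ items, and we compute prefix sums over the cells.

If a queried range is marked, all its grid points are cell boundaries, and $Q+1$ binary searches give the answer. Otherwise the range lies inside one unmarked cell. We sort the items of that cell, form prefix sums and search for the grid points. The work is $O((B_k/L^6+Q)L)$. ∎

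### 4.4 Finding the Best Blocks

A *group* is a block of level $k+1$, viewed as a sequence of blocks of level $k$. Let $I$ be a range of $r$ blocks in a group. Write $\mathrm{best}_I(j)$ for the block that contains the best row of $I$ in column $j$. Let $\beta_I(a)$ be the largest $j$ with $\mathrm{best}_I(j)>a$, with the same conventions as before. We compute these thresholds by sampling columns, as is usual in parallel Monge searching [AKPS90].

**Lemma 14.** *The thresholds $\beta_I$ can be computed in $O(L^{1+\eta})$ depth with $O(rL)$ queries and $O(rLQ)$ further work.*

*Proof.* Call a $Q$-adic range $[l,l')$ *active* if $\mathrm{best}_I(l)\ne\mathrm{best}_I(l')$. We find the active ranges from long to short, one length per round, starting with $[0,U)$. At the start, we obtain $\mathrm{best}_I(0)$ and $\mathrm{best}_I(U)$ by treating all blocks of $I$ in the way described next.

By monotonicity, on the grid of an active range only the blocks from $a_0=\mathrm{best}_I(l')$ to $\mathrm{best}_I(l)$ can be best. Query $h_a$ and $g_a$ for these blocks. Prefix sums give

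$$\min_{i\in a}M(i,j)-M(s_{a_0},j)=\sum_{a_0\le a'<a}h_{a'}(j)+g_a(j)$$

for all of them and for all grid points $j$. Taking leftmost minima identifies the active children.

By monotonicity, a block takes part in at most two active ranges per round. So a round uses $O(r)$ queries, $O(rQ)$ further work and $O(\log B_{k+1})$ depth.

An active range $[l,l+1)$ shows that $\beta_I(a)=l$ for $\mathrm{best}_I(l+1)\le a<\mathrm{best}_I(l)$. The remaining thresholds are $\infty$ for $a<\mathrm{best}_I(U)$ and $-1$ for $a\ge\mathrm{best}_I(0)$.

There are $O(L/\log Q)$ rounds, and $\log B_{k+1}/\log Q=O(L^\eta)$. ∎

We apply Lemma 14 in parallel to all *dyadic ranges* of every group, that is, to the group, its halves, their halves, and so on. When $I$ is a whole group, we obtain the thresholds of the next level. For $x$ in block $a$,

$$\beta_{k+1}(x)=\max\big(\beta_I(a),\ \min(\beta_I(a-1),\beta_k(x))\big), \tag{4}$$

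where $\beta_I(a-1)=\infty$ if $a$ is the first block. Indeed, the best row of the group exceeds $x$ exactly when the best block exceeds $a$, or the best block is at least $a$ and the best row of $a$ exceeds $x$.

### 4.5 Intervals Between Different Blocks

It remains to minimize $f(i,j)$ when $i$ and $j$ lie in different blocks of one group. We show that a group of $r$ blocks has only $2r$ relevant pairs of blocks. First we need to evaluate nested intervals.

**Lemma 15.** *Consider a dyadic range of $r$ blocks and $O(r)$ intervals $[s_a,s_b)$ inside it. Suppose that the intervals are totally ordered by inclusion and that each satisfies $s_a\le s\le s_b$, where $s$ is the midpoint of the range. Then their values can be computed with $O(r)$ queries, $O(r\log r)$ further work and $O(L)$ depth.*

*Proof.* Sort the intervals by length. Starting from the empty interval at $s$, pass through all of them by adding one block at a time. Adding block $a$ on the left of $[s_{a+1},s_b)$ changes the value by $-h_a(s_b)$. Adding block $b$ on the right of $[s_a,s_b)$ changes it by $e_b(s_a)$. Each block is added at most once, and it finds its argument by binary search in the sorted sequence. A prefix sum over the changes gives all the values. ∎

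Fix a group. For each block $b$ other than the first, consider the rows of the group that precede $b$. Let $\mathrm{low}(b)$ be the block that contains the best of these rows in column $s_{b+1}$.

To compute it, note that the blocks before $b$ are partitioned by the left halves $I$ of the dyadic ranges that have $b$ in their right half. For each such range, find $a=\mathrm{best}_I(s_{b+1})$ by binary search in $\beta_I$. Then

$$\min_{i\in I}f(i,s_{b+1})=f(s_a,s_{b+1})+g_a(s_{b+1}).$$

For a fixed dyadic range, monotonicity makes the intervals $[s_a,s_{b+1})$ nested as $b$ varies, so Lemma 15 evaluates them. The leftmost minimum over the ranges gives $\mathrm{low}(b)$.

Let $\mathrm{kill}(a)$ be the least $b>a$ with $\mathrm{low}(b)<a$, if there is one. It is found by searching a tree of range minima. The *candidates* are the pairs $(\mathrm{low}(b),b)$ and $(a,\mathrm{kill}(a))$.

**Lemma 16.**

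(a) *Let $j$ lie in block $b$. If the best row before $b$ in column $j$ lies in block $a$, then $(a,b)$ is a candidate.*

(b) *No two candidates $(a,b)$ and $(a',b')$ satisfy $a<a'<b<b'$.*

*Proof.* (a) Since $j<s_{b+1}$, monotonicity gives $\mathrm{low}(b)\le a$. Let $a<b'<b$. In column $j$, the best row before $b'$ also lies in $a$. Since $s_{b'+1}\le j$, monotonicity gives $\mathrm{low}(b')\ge a$. So either $a=\mathrm{low}(b)$ or $b=\mathrm{kill}(a)$.

(b) Suppose that they do. Every candidate $(a,b)$ has $\mathrm{low}(b)\le a$. Hence $\mathrm{low}(b)<a'$ and $\mathrm{kill}(a')\le b<b'$. This forces $a'=\mathrm{low}(b')$. In column $s_{b'+1}$, the best row before $b'$ thus lies in $a'$, and it is also the best row before $b$. Monotonicity gives $a'\le\mathrm{low}(b)$, a contradiction. ∎

Assign each candidate $(a,b)$ to the dyadic range that has $a$ in its left half and $b$ in its right half. By Lemma 16(b), the intervals $[s_a,s_b)$ assigned to one range are nested. Lemma 15 therefore yields every $f(s_a,s_b)$. For all $j$ in block $b$, we then compute

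$$\min_{i\in a}f(i,j)=f(s_a,s_b)+\sum_{s_b\le y<j}\Big(d(y)-2\sum_{s_a\le x<y}w(x,y)\Big)+g_a(j). \tag{5}$$

The middle term is a prefix sum over block $b$. For the last term, add up the items of $g_a$ with keys below $s_b$. Sort those with keys in $b$, and take prefix sums. One global integer sort serves all candidates. This costs $O(B_k)$ work per candidate, and there are at most $2N/B_k$ candidates.

### 4.6 Running Time

**Theorem 17.** *Fix $\varepsilon>0$. Given an order of the vertices of $G$, a lightest cut among those with an interval as one side can be found in $O(m)$ expected work and $O(\log^{1+\varepsilon}n)$ expected depth (Las Vegas).*

*Proof.* Take $\eta=\min(\varepsilon,1)/2$. Lemma 12 handles the pairs $i<j$ within a block of level 0. Every other pair lies in different blocks of one group at some level. By Lemma 16(a), one of the values (5) at that level is at most $f(i,j)$. All computed values are values of actual intervals. So their minimum is optimal, and one more prefix sum recovers the row that belongs to the winning column.

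Consider level $k$. A block lies in $O(\log B_{k+1})$ dyadic ranges. Apart from the linear work of Lemma 13, (4) and (5), it accounts for $O(L\log B_{k+1})$ queries and $O(LQ\log B_{k+1})$ further work. For $k=0$ the total is $O(L^{1+\eta}\log L)=O(B_0)$. For $k\ge1$ it is $O(B_k/L^2)$.

Each of the $O(1/\eta)$ levels therefore takes $O(N)$ expected work and $O(L^{1+2\eta})$ expected depth. ∎

## 5 Parallel Minimum Cuts

We can now state the main result.

**Theorem 18.** *Fix $\varepsilon>0$. In the model of Section 1.1, a minimum cut of a connected graph with polynomially bounded positive integer weights can be computed*

(a) *with probability at least $2/3$, in $O(m)$ work and $O(\log^{1+\varepsilon}n)$ depth;*

(b) *with high probability, in $O(m\log n)$ work and $O(\log^{1+\varepsilon}n)$ depth.*

The one missing step is to pass from the tree of Theorem 11 to a vertex order.

### 5.1 From a Tree to an Order

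We add random edges to the tree and correct the parities of the degrees with tree edges. The correction is the one used for random circulations by Pritchard and Thurimella [PT11]. Other conversions of trees into circular orders, for the sequential setting, appear in [GHM26, Sun26].

1. Compute $(T,p^*)$ by Theorem 11 with $\gamma=1/100$, and root $T$.
2. Put each edge $e$ of $G$ into a set $Y$ independently, with probability $\theta_e=\min(1/2,\,p^*w_e/5)$.
3. Form a multigraph from $Y$ and additional copies of the tree edges. The edge above a vertex $v$ is added once if an odd number of edges of $Y$ leave the subtree of $v$, and twice otherwise.
4. Compute an Euler tour of this multigraph. Keep one visit of each vertex, and output the vertices in tour order.

The parities in Step 3 are subtree sums of the degrees in $Y$. In the multigraph, an even number of edges leaves every subtree. Hence all degrees are even, and the Euler tour exists.

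We compute the tour by the method of Atallah and Vishkin [AV84]. Pair the edges arbitrarily at each vertex and orient the resulting closed trails. Take a spanning tree of the bipartite graph that joins a trail to a vertex once for each visit. At each vertex, cyclically shift the outgoing edges of the visits that belong to this spanning tree. This merges all trails into one. With the primitives of Section 2.1, Steps 2 to 4 take $O(m)$ expected work and $O(L)$ expected depth.

**Lemma 19.** *Fix a minimum cut of $G$. With probability at least $1/1000$, one of its sides is an interval of the output order.*

*Proof.* Let $D$ be the set of edges of the cut, and let $\mathcal A$ be the event of Theorem 11(a). Theorem 11(b) gives $\mathbb E\big[|T\cap D|\cdot\mathbf 1_{\mathcal A}\big]\le1.01\cdot2.01$. Since $|T\cap D|\ge1$ always,

$$\Pr[\mathcal A,\ |T\cap D|\le2]\ge(3\cdot0.99-1.01\cdot2.01)/2>0.46 .$$

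Theorem 11(b) with $x=0.1/\lambda$ also shows that a tree is returned with $p^*\le0.1/\lambda$ with probability at most $0.101$. So, with probability at least $1/3$, we have $|T\cap D|\le2$ and $0.1\le p^*\lambda\le2.01$. Condition on such a pair $(T,p^*)$. The event $Y\cap D=\emptyset$ then has probability at least $1-2.01/5>1/2$.

Suppose that $|T\cap D|=1$ and $Y\cap D=\emptyset$. The single tree edge of the cut is added twice, so the tour crosses the cut exactly twice.

Suppose instead that $|T\cap D|=2$. Deleting these two edges splits $T$ into parts $X_1,X_2,X_3$, where the middle part $X_2$ is one side of the cut. The cuts $X_1$ and $X_3$ have value at least $\lambda$, and the cut $X_2$ has value $\lambda$. Hence the edges between $X_1$ and $X_3$ weigh at least $\lambda/2$, and their probabilities $\theta_e$ sum to at least $0.01$. The set $Y$ contains an odd number of them with probability

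$$\tfrac12\Big(1-\prod(1-2\theta_e)\Big)\ge\tfrac12(1-e^{-0.02})>0.009 .$$

This event is independent of $Y\cap D=\emptyset$. When both events occur, each of the two tree edges is added once. Again the tour crosses the cut exactly twice.

In both cases the visits to each side are cyclically consecutive, so one side is an interval. The overall probability is at least $\frac13\cdot\frac12\cdot0.009>1/1000$. ∎

### 5.2 Extracting the Minimum Cut

*Proof of Theorem 18.* A *run* computes an order as in Section 5.1 and searches it by Theorem 17. It has $O(m)$ expected work and $O(\log^{1+\varepsilon}n)$ expected depth. Whatever it returns is a cut of $G$ together with its exact value. By Lemma 19, this is a minimum cut with probability at least $1/1000$.

Abandon a run when its work or its depth exceeds $4000$ times the bound on the expectation. By Markov's inequality, the run still succeeds with probability at least $1/2000$, and its cost is now bounded in the worst case.

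Execute independent runs in parallel and keep the lightest cut. A constant number of runs gives (a), and $O(\log n)$ runs give (b). ∎

## 6 Exclusive Memory Access

The bounds of [GG18] hold without concurrent writes and with one random bit per processor and step. Our algorithm improves both their work and their depth under these restrictions too, and it does not need concurrent reads.

**Corollary 20.** *Fix $\varepsilon>0$. On an EREW PRAM with the word operations of Section 1.1.2 and single random bits, a minimum cut of a connected graph with polynomially bounded positive integer weights can be computed with high probability in $O(m\log^2n)$ work and $O(\log^{2+\varepsilon}n)$ depth.*

*Proof.* Simulate the algorithm of Theorem 18(b) step by step. Prefix sums assign the threads to processors. Sorting the memory requests by address [Col88] resolves concurrent reads and writes. A random word is assembled from $O(\log n)$ bits. A step with $k$ threads thus costs $O(k\log n)$ work and $O(\log n)$ depth. ∎

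## 7 Conclusion

For polynomially bounded integer weights and constant success probability, a minimum cut can be computed with concurrent writes in linear work and $O(\log^{1+\varepsilon}n)$ depth. The hidden constants grow quickly as $\varepsilon$ decreases, and we make no claim of practicality.

Our bounds leave two gaps. First, high probability costs us a factor $\log n$ in work, because every run searches its own order. Second, we do not reach depth $O(\log n)$. The factor $\log^\varepsilon n$ enters twice, in the composition of reducers and in the rounds of the interval search, and both would have to be improved.
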